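# Zeroth-Order Feedback Optimization in Multi-Agent Systems: The Price of Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much coupled constraints slow down multi-agent zeroth-order feedback optimization in a changing environment. Each agent controls one block of a joint action, randomizes privately, and observes one cost value per round. Every joint action must be feasible, and the costs may react to the past. For affine costs and every convex feasible set with nonempty interior, we give a geometric formula for the minimax regret over $T$ rounds, exact up to a factor $\mathrm{poly}(d)\log T$, where $d$ is the dimension. For polytopes we obtain a complete classification. The regret exponent is $1/2$, $2/3$ or $3/4$ for affine costs, and $2/3$, $5/7$ or $3/4$ for smooth convex costs. An explicit condition on the faces decides which case occurs, and the smallest exponents occur exactly when the agents are uncoupled. Curved constraints produce a continuum of exponents.

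## 1 Introduction

In networked systems such as power grids, wind farms and communication networks, several agents must tune their actions to lower a global cost for which no model is available. They learn about the cost by applying actions and observing the outcome. The actions are often tied together by coupled constraints, such as a shared capacity, which also limit the experiments that the agents can perform.

Several distributed algorithms address such problems. For a fixed cost, Tang, Ren and Li [1] let each agent perturb its action with privately drawn noise while the network circulates the observed cost differences. Duan and Tang [2] added constraints of the form $\sum_i g_i(x^i)\le0$. They gave an $O(d/\epsilon^2)$ complexity bound, up to network factors, for the averaged iterate. The work [3] studied learning in team decision problems. For separable costs chosen by an adaptive adversary, [4] obtained regret $O(T^\theta)$ and cumulative violation $O(T^{7/4-\theta})$, $\theta\in(3/4,5/6]$, from one evaluation per round. The guarantees of [2, 4] are upper bounds, and they allow the applied actions to be infeasible.

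The centralized problem is better understood. One-point gradient estimates give regret $O(T^{3/4})$ for convex costs [5] and $\tilde O(T^{2/3})$ for smooth ones [6], and [9] proved corresponding barriers in a biased gradient oracle model. Other methods attain $\tilde O(\sqrt T)$ for linear costs [7] and for all bounded convex costs [8]. Thus the shape of the feasible set does not affect the exponent for a single decision maker. These methods rely on correlated perturbations of the coordinates. The value of hidden correlation to a team is a classical subject in repeated games [10], and [11] showed that two players without shared randomness suffer linear regret against an adaptive adversary in a bandit model with collisions.

Our starting point is the setup of [2], which combines independent perturbations with coupled constraints. These two features conflict as soon as the applied actions have to be feasible: the support of an independently drawn action is a product set, and it must fit inside a set that is not a product. We ask what this conflict costs when the environment changes between evaluations.

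### 1.1 Our Contributions

For affine costs, Theorem 1 gives the minimax regret on every convex body. It is governed by one function, which compares how far the agents can move together with how far one agent can move alone.

Theorem 2 gives the minimax exponent of every polytope, both for affine costs and for smooth convex costs, the class considered in [2]. For example, a linear constraint shared by two agents raises the exponent for smooth costs from $2/3$ to exactly $5/7$. A constraint shared by three or more raises it to $3/4$. The lower bounds hold for all algorithms in our model. The result is similar in spirit to the classification of partial monitoring games [12], but here the obstruction comes from the constraints and not from the feedback.

The smooth upper bounds with exponents $2/3$ and $3/4$ adapt [6] and [5] to independent perturbations. The main new elements are the formula, the lower bounds caused by coupling, and the algorithm attaining $5/7$.

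## 2 Problem Formulation

There are $n\ge2$ agents at the nodes of a connected undirected graph. Agent $i$ controls $x^i\in\mathcal X_i\subseteq\mathbb R^{d_i}$, and $d=\sum_i d_i$. Let $E_i\subseteq\mathbb R^d$ be the subspace of vectors that vanish outside block $i$. We identify the block $v^i$ of a vector $v$ with an element of $E_i$. The feasible set is
$$\mathcal K=\Big\{x\in\prod\nolimits_i\mathcal X_i:\ \sum\nolimits_i g_i(x^i)\le0\Big\}.$$
The separable form of the constraints will play no role.

Each round $t=1,\dots,T$ proceeds as follows. First, neighbors exchange messages. The environment then sees the *record*, which consists of all actions, observed costs and messages so far, and chooses local costs $f_{1,t},\dots,f_{n,t}$. Finally, the agents act simultaneously, and agent $i$ observes $f_{i,t}(x_t)$. With $f_t=\frac1n\sum_i f_{i,t}$, the regret is
$$\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

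**Assumption 1.** The set $\mathcal K$ is convex and compact, has nonempty interior, lies in the unit ball $\mathbb B$, and is known to the agents. An algorithm must satisfy $x_t\in\mathcal K$ almost surely for all $t$.

**Assumption 2.** The agents and the environment have independent random seeds. Each message and action of an agent is a function of its seed and of what it has received and observed.

**Assumption 3.** All local costs belong to one of two classes. The class $\mathcal F_{\rm aff}$ consists of the affine $f$ with $|f|\le1$ on $\mathcal K$. The class $\mathcal F_{\rm sm}$ consists of the differentiable $f$ that, on $\mathcal K$, are convex, satisfy $|f|\le1$ and $\|\nabla f\|\le1$, and have a $1$-Lipschitz gradient.

We write $\mathfrak R_{\rm aff}(T)$ and $\mathfrak R_{\rm sm}(T)$ for the minimax regrets. A law on $\mathcal K$ is called *independent* if the $n$ blocks are independent under it.

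*Remark 1.* If the messages are functions of past actions and observations, as in [1, 2], reading them gives the environment nothing, and it is the usual adaptive adversary. The model excludes common randomness hidden from the environment, with which the agents could emulate a centralized method. Our lower bounds do not apply to the fixed costs of [2]. They do apply when $\mathcal K$ is unknown.

We need some notation for polytopes. For a facet $a$, let $\delta_a$ be the affine function that equals, on $\mathcal K$, the distance to the hyperplane of $a$. For a nonempty face $F$, including $F=\mathcal K$, put
$$\delta_F=\sum_{a\supseteq F}\delta_a,\qquad \mathcal C_F=\{v:\langle\nabla\delta_a,v\rangle\ge0\ \text{ for all }a\supseteq F\},\qquad L_F=\mathcal C_F\cap(-\mathcal C_F).$$
At a relative interior point of $F$, the cone $\mathcal C_F$ consists of the feasible directions, and $L_F$ consists of those parallel to $F$. Further put
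$$\mathcal C_F^i=\mathcal C_F\cap E_i,\quad L_F^i=L_F\cap E_i,\quad L_F^0=\bigoplus_{i=1}^n L_F^i,\quad S_F^i=L_F^0+\mathcal C_F^i,\quad S_F=\bigcup_{i=1}^n S_F^i .$$
In a move from $S_F$, each agent may slide along the face on its own, and at most one agent steps away from it.

**Definition 1.** A polytope is a *product* if it equals the product of its projections onto the blocks. It is *bilateral* if $L_F\subseteq S_F-S_F$ for every face $F$. It is *unlocked* if $L_F\subseteq\operatorname{span}S_F$ for every face $F$, and *locked* otherwise.

Products are bilateral, since they have $L_F=L_F^0$, and bilateral polytopes are unlocked.

## 3 Algorithm Design

Let $o$ be the centroid of $\mathcal K$, and let $\mathcal K_\epsilon=(1-\epsilon)\mathcal K+\epsilon o$. For a density $p$ we write $p[\varphi]=\int\varphi(u)p(u)\,du$. The algorithm has three ingredients.

**1. Exponential weights with delayed surrogates.** All agents maintain the same density $p$ on $\mathcal K_\epsilon$ and play near its mean $x$. An *exploration rule* assigns to $p$ a random action $X\in\mathcal K$, built from independent coins, each tossed by one agent. It also specifies a *surrogate* $\hat f$, computed from the coins and the global cost $f(X)$. As in the kernel method of [8], the surrogate need not be unbiased. It should underestimate $f(u)-f(x)$ on average and satisfy $p[\hat f]=0$. Since information crosses the graph in fewer than $n$ rounds, we interleave $n$ copies of the method.

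**2. Exploration along chords, for affine costs.** A *chord* at $x$ is a pair $(v,\lambda)$ with
$$v\in E_1\cup\dots\cup E_n,\qquad\lambda\in[0,1],\qquad x+v\in\mathcal K,\qquad x-\lambda v\in\mathcal K .$$
Choose $d$ chords $(v_l,\lambda_l)$ that maximize $|\det(\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_d}v_d)|$. This is a barycentric spanner in the sense of [13]. Let $(v_l^*)$ be the basis dual to $(v_l)$. The owner of $v_l$ draws $\zeta_l\in\{1,-\lambda_l\}$ with mean zero, so that $\mathbb E\zeta_l^2=\lambda_l$. The rule is
$$X=x+\frac1d\sum_l\zeta_lv_l,\qquad \hat f(u)=d\,f(X)\sum_l\frac{\zeta_l}{\lambda_l}\langle v_l^*,u-x\rangle. \tag{1}$$
The action is an average of $d$ feasible points, so it is feasible.

**3. Boxes and trades, for smooth costs on polytopes.** Take a center $Y$, half-widths $r_l>0$, and an orthonormal basis $(e_l)$ whose vectors each lie in one block. The owner of $e_l$ draws $z_l$, which is uniform on $(-1,1)$ with probability $1/2$ and uniform on $\{-1,1\}$ otherwise. Let $I=\{l:|z_l|=1\}$, and set
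$$X=Y+\sum_l r_lz_le_l,\qquad \hat J=2^df(X)\mathbf 1\{I=\emptyset\},\qquad \hat G=2^df(X)\sum_l\mathbf 1\{I=\{l\}\}\frac{z_le_l}{r_l}.$$
Let $\tilde f(y)$ be the average of $f$ over the box with these axes and half-widths centered at $y$. By the fundamental theorem of calculus,
$$\mathbb E[\hat J\mid Y]=\tilde f(Y),\qquad \mathbb E[\hat G\mid Y]=\nabla\tilde f(Y).\tag{2}$$
The *plain rule* takes $Y=x$ and $\hat f(u)=\langle\hat G,u-x\rangle$.

Let $s>0$ be small and $\epsilon=s^2$, and let $\rho>0$ be a small constant depending on $\mathcal K$. There are three cases.

(a) *Products.* In each block, take as axes the eigenvectors of the covariance of that block under $p$, with eigenvalues $\sigma_l^2$. Use the plain rule with $r_l=s\sigma_l/d$.

(b) *Other bilateral polytopes.* Let $F$ be the intersection of $\mathcal K$ with all facets $a$ satisfying $\delta_a(x)\le s$. Choose the basis so that part of it spans $L_F^0$. Take $r_l=\rho s$ on that part and $r_l=\rho s^2$ on the rest.

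By Lemma 5 below, either $L_F=L_F^0$, in which case we put $v=0$, or $L_F=L_F^0\oplus\mathbb Rv$ for a unit vector $v\perp L_F^0$. In the latter case $v=v_+-v_-$, where $v_+\in\mathcal C_F^i$, $v_-\in\mathcal C_F^j$ and $i\ne j$. Decompose $w=u-x$ as $w_0+\langle v,w\rangle v+w_\perp$, with $w_0\in L_F^0$ and $w_\perp\perp L_F$. Put
$$\tau=p\big[\max\{\langle v,w\rangle,0\}\big],\qquad \bar w=p\big[w_0\mathbf 1\{\langle v,w\rangle>0\}\big].$$

If $\tau\le2s$, use the plain rule. Otherwise, agents $i$ and $j$ draw Bernoulli variables $\xi_+$ and $\xi_-$ with mean $s/\tau$, and each agent $k$ draws $\omega_k$ uniformly from $\{-1,0,1\}$. The center is
$$Y=x+\rho s\Big(\tau\xi_+v_++\tau\xi_-v_-+\sum\nolimits_k\omega_k\bar w^k\Big).$$
Consider the events
$$\Omega_+=\{\xi_+=1,\ \xi_-=0,\ \omega\equiv1\},\quad\Omega_-=\{\xi_+=0,\ \xi_-=1,\ \omega\equiv0\},\quad\Omega_0=\{\xi_\pm=0,\ \omega\equiv0\}.$$
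For $*\in\{+,-,0\}$, let $(\hat J_*,\hat G_*)=(\hat J,\hat G)\mathbf 1_{\Omega_*}/\mathbb P(\Omega_*)$. With $\alpha=\langle v,w\rangle/\tau$, the surrogate is
$$\hat f(u)=\alpha\,\frac{\hat J_+-\hat J_-}{\rho s}+\langle\hat G_\pm,\,w_0-\alpha\bar w\rangle+\langle\hat G_0,w_\perp\rangle-C_0s\big(\delta_F(u)-\delta_F(x)\big).\tag{3}$$
Here the sign is $+$ if $\alpha>0$ and $-$ otherwise, and $C_0$ is the constant in (6) below. The surrogate thus uses different gradient estimates on the two sides of a hyperplane. The vector $\bar w$ is chosen so that their mismatch cancels under $p$.

(c) *All remaining polytopes.* Use the plain rule with the coordinate axes and $r_l=\rho s^2$.

> **Algorithm 1: Multi-Agent Feedback Optimization with Feasible Independent Exploration**
>
> **Parameters:** $\epsilon\in(0,1)$, $\eta>0$, and an exploration rule. Let $p_1,\dots,p_n$ be uniform on $\mathcal K_\epsilon$.
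>
> For $t=1,\dots,T$, each agent does the following.
> 1. Forward all new reports to the neighbors.
> 2. If $t>n$, form $\hat f_{t-n}$ from the reports of round $t-n$, and set $p_t\propto p_{t-n}\exp(-\eta\hat f_{t-n})$.
> 3. Toss fresh coins and apply its block of the action assigned to $p_t$.
> 4. Observe the local cost, and create a report containing this value and the coins.

*Remark 2.* Algorithm 1 integrates against $p_t$. Our subject is regret, and we make no claim about computational efficiency.

## 4 Convergence Analysis

This section states the main results, which are proved in the Supplementary Materials.

For an interior point $x$ and a vector $\phi\ne0$, define
$$W(x,\phi)=\max\{\langle\phi,w\rangle^2:\ x\pm w\in\mathcal K\},\qquad U(x,\phi)=\max\{\lambda\langle\phi,v\rangle^2:\ (v,\lambda)\text{ is a chord at }x\}.$$
The first quantity measures the room available to all agents together. The second is the largest product of the forward and backward reach of a single agent along a line. Put
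$$\Psi(\epsilon)=\sup_{x\in\mathcal K_\epsilon,\ \phi\ne0}\frac{W(x,\phi)}{U(x,\phi)},\qquad \epsilon_T=\sup\{\epsilon\in(0,1]:\ \Psi(\epsilon)>\epsilon^2T\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under Assumptions 1–3, for every $\mathcal K$, every connected graph and every $T\ge2$,*
$$c\,d^{-5/2}\,T\epsilon_T\ \le\ \mathfrak R_{\rm aff}(T)\ \le\ C\,d^5\,T\epsilon_T\log T .$$

**Theorem 2.** *Under Assumptions 1–3, let $\mathcal K$ be a polytope. For all sufficiently large $T$, the minimax regret lies between $cT^\nu$ and $CT^\nu\log T$. The constants $c,C>0$ depend only on $\mathcal K$ and the blocks, and $\nu$ is given by the following table.*

| Polytope | Affine costs | Smooth convex costs |
|---|---|---|
| product | $1/2$ | $2/3$ |
| bilateral, not a product | $2/3$ | $5/7$ |
| unlocked, not bilateral | $2/3$ | $3/4$ |
| locked | $3/4$ | $3/4$ |

Algorithm 1 attains all the upper bounds.

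**Corollary 1.** *Let the sets $\mathcal X_i$ be polytopes, and let there be one non-redundant coupled constraint $\sum_i\langle a^i,x^i\rangle\le B$. Suppose exactly $k$ of the blocks $a^i$ are nonzero. Then the first row of the table applies if $k=1$, the second if $k=2$, and the third if $k\ge3$.*

The exponents have a simple explanation. To keep the average regret at level $h$, the agents may have to stay within mean distance $h$ of a face and detect a slope $h$ along it. If their exploration has variance $\sigma^2$ in that direction, this takes about $h^{-2}\sigma^{-2}$ rounds.

- For affine costs, an agent can retreat by a constant distance with probability $h$, which gives $\sigma^2=h$.
- A smooth cost can hide the slope beyond distance $\sqrt h$. The best retreat then has length $\sqrt h$ and probability $\sqrt h$, which gives $\sigma^2=h^{3/2}$.
- If retreats by single agents cannot reveal the slope, only $\sigma^2=h^2$ remains.

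*Remark 3.* Suppose the coupled constraints are imposed only on the time average, as in [2], and Assumption 3 holds on $\prod_i\mathcal X_i$. Then the upper bounds of the first row are attainable for every $\mathcal K$. Indeed, rule (a) stays in $\prod_i\mathcal X_i$ and has conditional mean in $\mathcal K$, so the average action is within expected distance $O(T^{-1/2})$ of $\mathcal K$. Its regret analysis is unchanged. For affine costs it is unbiased, and one takes $s=1$, $\epsilon=1/T$ and $\eta\asymp T^{-1/2}$. The other rows are therefore the price of feasibility in every round.

## 5 Examples

In the first, second and fourth examples, each agent controls one scalar. We ignore the rescaling into $\mathbb B$, which affects only constants.

*Shared resources.* A polytope $\{x\ge0:Ax\le B\}$ with $A\ge0$ is unlocked. A coordinate that varies on a face is positive in its relative interior, and it can be decreased alone. So the exponent for affine costs is at most $2/3$ for any number of resources.

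*An ordered platoon.* The polytope $\{0\le x^1\le x^2\le x^3\le1\}$ is locked, because the middle agent cannot move alone on the edge $x^1=x^2=x^3$. The exponent is $3/4$ even for affine costs.

*One quadratic constraint.* On the unit ball, the parallelogram law gives $W(x,\phi)\le(1-\|x\|^2)\|\phi\|^2$. Every line through $x$ meets the sphere at distances whose product is $1-\|x\|^2$. Hence $U(x,\phi)\ge(1-\|x\|^2)\|\phi\|^2/n$ and $\Psi\le n$. The exponent for affine costs is $1/2$, although all agents are coupled.

*Two curved constraints.* For $q\ge2$, let
$$\mathcal K=\big\{x\in\mathbb R^3:\ \|x\|_q^q\le x^2-x^1,\ \ \|x\|_q^q\le x^3-x^2\big\}.$$
Let $x\in\mathcal K_\epsilon$ be at distance $\delta\ge c\epsilon$ from the boundary. If $x\pm w\in\mathcal K$, the inequality $|a+b|^q+|a-b|^q\ge2|a|^q+2|b|^q$ shows that both constraints have slack at least $\|w\|_q^q$ at $x$. Thus $\|w\|^q\le C\delta$. Since $U\ge\delta^2\|\phi\|^2/3$, we get $\Psi(\epsilon)\le C\epsilon^{2/q-2}$.

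Conversely, take $x=\epsilon o$ and $\phi=(0,1,0)$ with $\epsilon$ small. The middle agent is confined to $[x^1,x^3]$, so $U\le C\epsilon^2$. The choice $w=c\epsilon^{1/q}(1,1,1)$ gives $W\ge c^2\epsilon^{2/q}$. By Theorem 1, the exponent for affine costs is $(3q-2)/(4q-2)$, which takes every value in $[2/3,3/4)$.

## 6 Conclusion

We determined the minimax regret of independently randomizing agents for affine costs on all convex bodies and for smooth convex costs on all polytopes. It depends on the geometry of the coupled constraints, in contrast to the centralized case. It remains open to find a formula for smooth costs on curved sets, the sharp dependence on the dimension, and an efficient algorithm with exponent $5/7$.

## 7 Supplementary Materials

In statements about polytopes, $c$ and $C$ denote positive constants that depend only on $\mathcal K$ and the blocks. They may change from line to line.

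### 7.1 Some Auxiliary Lemmas

We use three standard facts. First, if $o'$ is the centroid of a convex body in $\mathbb R^d$ and $y$ lies in the body, then so does $o'+(o'-y)/d$ [14]. Hence $\mathcal K-\mathcal K\subseteq(d+1)(\mathcal K-o)$, and
$$x+\tfrac{\epsilon}{d+1}(\mathcal K-\mathcal K)\subseteq\mathcal K\qquad\text{for }x\in\mathcal K_\epsilon.\tag{4}$$
It also follows that $W(o,\phi)\ge U(o,\phi)/d^2$. So the nonincreasing function $\Psi$ satisfies
$$\Psi\ge d^{-2},\qquad\text{and therefore}\qquad \epsilon_T\ge1/(d\sqrt T).\tag{5}$$

Second, an affine image of a log-concave random vector is log-concave. A log-concave scalar $\xi\ge0$ satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ [15]. A centered one with variance $\sigma^2$ satisfies $\mathbb P(|\xi|>r\sigma)\le e^{1-r}$ [16].

Third, the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation [17]. In particular, for a polytope there is $C_0$ such that
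$$\operatorname{dist}(u,F)\le C_0\delta_F(u)\qquad\text{for all faces }F\text{ and all }u\in\mathcal K.\tag{6}$$

**Lemma 1.** *Let $p$ be a log-concave density on $\mathcal K$ with mean $x$ and covariance $\Sigma$. Then $x+\Sigma^{1/2}\mathbb B\subseteq\mathcal K$, and so $\phi^\top\Sigma\phi\le W(x,\phi)$. If $\ell$ is affine, $p[\ell]=0$ and $p[\ell^2]\le1/4$, then $p[e^{\ell}]\le1+6p[\ell^2]$.*

*Proof.* Apply the moment inequality to $\xi=\max_{y\in\mathcal K}\langle\phi,y\rangle-\langle\phi,u\rangle$ with $u\sim p$. It gives $\sqrt{\phi^\top\Sigma\phi}\le\max_{y\in\mathcal K}\langle\phi,y-x\rangle$ for all $\phi$, which is the inclusion. With $\sigma^2=p[\ell^2]$, the tail bound gives $p[|\ell|^k]\le e\,k!\,\sigma^k$. Thus $p[e^\ell]\le1+e\sum_{k\ge2}\sigma^k\le1+6\sigma^2$. ∎

If $X$ has an independent law on $\mathcal K$ with mean $\mu$, and $Z=X-\mu$, then almost surely
$$\mu+Z^i=\mathbb E[X\mid X^i]\in\mathcal K.\tag{7}$$

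**Lemma 2.** *If $X$ has an independent law on $\mathcal K$ whose mean is an interior point $x$, then $\operatorname{Var}\langle\phi,X\rangle\le3d\,U(x,\phi)$.*

*Proof.* By (7), $Z^i$ is a centered random element of the compact convex set $A=\{v\in E_i:x+v\in\mathcal K\}$, which contains $0$. By Carathéodory's theorem in $\mathbb R^{d_i+1}$, there are $d_i+2$ points $v_l\in A$ and convex weights $\lambda_l$ with
$$\sum\nolimits_l\lambda_lv_l=0,\qquad\sum\nolimits_l\lambda_l\langle\phi,v_l\rangle^2=\mathbb E\langle\phi,Z^i\rangle^2 .$$
Since $-\lambda_lv_l=\sum_{k\ne l}\lambda_kv_k\in A$, each $(v_l,\lambda_l)$ is a chord. So $\mathbb E\langle\phi,Z^i\rangle^2\le3d_iU(x,\phi)$. Sum over $i$. ∎

The next lemma is a form of the classical comparison between caps and Macbeath regions.

**Lemma 3.** *For each interior point $x$ there is an affine $b_0$, nonnegative on $\mathcal K$, with $b_0(x)=1$ and the following property. If $y\in\mathcal K$, $M\ge1$ and $b_0(y)\le M$, then $x\pm\frac{x-y}{(d+1)M}\in\mathcal K$.*

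*Proof.* Let $P$ be the polar body of $\mathcal K-x$, let $\theta$ be its centroid, and put $b_0(y)=1-\langle\theta,y-x\rangle$. For $\theta'\in P$ we have $\theta+(\theta-\theta')/d\in P$. Pairing this vector with $y-x$ gives $\langle\theta',x-y\rangle\le(d+1)b_0(y)-1$. The bipolar theorem gives the claim for the plus sign, and convexity gives it for the minus sign. ∎

**Lemma 4.** *Let $F$ be a face of a polytope $\mathcal K$. Let $X$ have an independent law on $\mathcal K$ with mean $\mu$, and let $Z=X-\mu$. Then*
$$\operatorname{dist}(Z^i,\mathcal C_F^i)\le C\delta_F(\mu)\ \text{ almost surely},\qquad \mathbb E\operatorname{dist}(Z^i,L_F^i)\le C\delta_F(\mu).$$

*Proof.* For each facet $a\supseteq F$, (7) gives $\langle\nabla\delta_a,Z^i\rangle\ge-\delta_F(\mu)$. This variable is centered, so its mean absolute value is at most $2\delta_F(\mu)$. Apply Hoffman's bound in $E_i$ to the systems defining $\mathcal C_F^i$ and $L_F^i$. ∎

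**Lemma 5.** *(i) A polytope that is not a product has an edge parallel to none of the $E_i$.*

*(ii) If $L_F\subseteq S_F-S_F$, then $L'=L_F\cap(L_F^0)^\perp$ has dimension at most one. Its unit vectors have the form $v_+-v_-$, with $v_+\in\mathcal C_F^i$, $v_-\in\mathcal C_F^j$ and $i\ne j$.*

*Proof.* (i) Suppose every edge is parallel to some $E_i$, and take a vertex maximizing $\langle\theta,\cdot\rangle$. No edge at this vertex increases any $\langle\theta^i,\cdot\rangle$, so the vertex maximizes all of them. Hence $\mathcal K$ has the same support function as the product of its projections.

(ii) Write a unit vector $v\in L'$ as $l+v_+-v_-$, with $l\in L_F^0$, $v_+\in\mathcal C_F^i$ and $v_-\in\mathcal C_F^j$. Absorbing their components in $L_F^i$ and $L_F^j$ into $l$, we may assume $v_\pm\perp L_F^0$. Then $l=0$. The vector $v$ does not lie in a single block, since it would then belong to $L_F^0$. So $i\ne j$ and $v_\pm\ne0$.

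The unit sphere of $L'$ is therefore covered by its closed subsets $A_{ij}$, $i\ne j$, on which $v=v^i+v^j$ and $v^i,-v^j\in\mathcal C_F$. These subsets are disjoint. Indeed, $v$ determines $\{i,j\}$, and $v\in A_{ij}\cap A_{ji}$ would force $v^i\in L_F^i$, hence $v^i=0$. Since $A_{ji}=-A_{ij}$, the sphere is empty or disconnected. Thus $\dim L'\le1$. ∎

### 7.2 Two Critical Lemmas for Bounding the Regret

**Lemma 6.** *Suppose that for each density $p$ arising in Algorithm 1 and each cost $f$ in the class, the exploration rule satisfies*
$$p[\hat f]=0,\qquad \mathbb E\,p[\hat f^2]\le V,\qquad \mathbb Ef(X)-f(u)\le\beta-\mathbb E\hat f(u)\quad\text{for all }u\in\mathcal K_\epsilon .$$
*Suppose also that either $\eta|\hat f|\le1$ always, or $\hat f$ is always affine with $\eta^2p[\hat f^2]\le1/4$. Then the regret is at most*
$$(\beta+2\epsilon+6\eta V)T+\frac{nd\log T}{\eta}+2 .$$

*Proof.* In both cases $\log p[e^{-\eta\hat f}]\le6\eta^2p[\hat f^2]$. In the first case this follows from $e^{-r}\le1-r+r^2$ for $|r|\le1$. In the second, all $p_t$ are log-concave, and Lemma 1 applies.

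Fix $u\in\mathcal K$, and let $q$ be uniform on $(1-\frac1T)((1-\epsilon)u+\epsilon o)+\frac1T\mathcal K_\epsilon$. Convexity and boundedness give $q[f_t]\le f_t(u)+2\epsilon+2/T$. For $t\le n$ we have $\mathrm{KL}(q\|p_t)=d\log T$. The update gives
$$-\eta\,q[\hat f_t]=\mathrm{KL}(q\|p_t)-\mathrm{KL}(q\|p_{t+n})+\log p_t[e^{-\eta\hat f_t}].$$
Summing, we obtain $-\sum_t\mathbb E\,q[\hat f_t]\le nd\log T/\eta+6\eta VT$. The coins of round $t$ are independent of $(p_t,f_t)$, so $\mathbb E[f_t(x_t)-q[f_t]]\le\beta-\mathbb E\,q[\hat f_t]$. Combining these bounds proves the lemma. ∎

**Lemma 7.** *Fix one of the two cost classes, and call its members bounded by $1/2$ on $\mathcal K$ admissible. Let $h,\gamma,A>0$, let $b$ be admissible, and let $u_\pm\in\mathcal K$ satisfy $b(u_\pm)\le h-\gamma$. Suppose that for each independent law $Q$ on $\mathcal K$ with $\mathbb E_Qb\le h$ there are admissible $f_\pm$, depending measurably on $Q$, such that the numbers $r_\pm=\mathbb E_Qf_\pm-f_\pm(u_\pm)$ satisfy*
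$$r_++r_-\ge2\gamma,\qquad|r_+-r_-|\le2A\gamma,\qquad\mathbb E_Q(f_+-f_-)^2\le\frac1{40A^2T}.$$
*Then the minimax regret is at least $\gamma T/2$.*

*Proof.* Fix an algorithm. Given any initial segment of the record, all seeds are conditionally independent. Moreover, the conditional laws of the agents' seeds are functions of the segment that do not depend on the environment. Both claims follow by induction: each new entry is a function of the earlier entries and of one seed, so revealing it conditions only that factor. Hence the conditional law $Q_t$ of $x_t$ given the record is an independent law on $\mathcal K$, which the environment can compute.

Let $f_{t,\pm}$ be the pair assigned to $Q_t$ if $\mathbb E_{Q_t}b\le h$, and let $f_{t,\pm}=b$ otherwise. Environment $\sigma\in\{+,-\}$ gives every agent the cost $f_{t,\sigma}+\xi_t$. Here the $\xi_t$ are independent with density $\psi(r)=2\cos^2(\pi r)$ on $[-\frac12,\frac12]$, so the costs belong to the class. Since $\sqrt\psi$ is absolutely continuous on $\mathbb R$ and its derivative has $L^2$ norm $\pi$,
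$$\int\big(\sqrt{\psi(r-a)}-\sqrt{\psi(r-a')}\big)^2dr\le\pi^2(a-a')^2 .$$

Let $H_t=\int\sqrt{d\mathbb P_+\,d\mathbb P_-}$ be the Hellinger affinity of the two laws of the record after round $t$. These laws differ only in the kernels that generate the observed costs. Therefore $H_t\ge H_{t-1}(1-\pi^2/(80A^2T))$, and $1-H_T\le\pi^2/(80A^2)$. Their total variation distance is at most $\sqrt{2(1-H_T)}\le1/(2A)$.

In environment $\sigma$, the conditional regret of round $t$ against $u_\sigma$ is at least $\gamma+\sigma\Delta_t$. Here $\Delta_t=(r_+-r_-)/2$ if $\mathbb E_{Q_t}b\le h$, and $\Delta_t=0$ otherwise. The quantity $\Delta_t$ is the same function of the record in both environments, and $|\Delta_t|\le A\gamma$. Thus $|\mathbb E_+\Delta_t-\mathbb E_-\Delta_t|\le\gamma$, and the two regrets sum to at least $\gamma T$. ∎

### 7.3 Building Blocks for Smooth Costs

In this subsection $\mathcal K$ is a polytope. Put $\kappa=2$ if it is a product, $\kappa=3$ if it is bilateral but not a product, and $\kappa=4$ otherwise.

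**Lemma 8.** *For a sufficiently small constant $\rho$ and all sufficiently small $s$, the corresponding rule (a), (b) or (c) is feasible. It satisfies the hypotheses of Lemma 6 with $\beta=Cs^2$, $V=Cs^{-\kappa}$ and $\eta=cs^{\kappa+2}$.*

*Proof.* A gradient at a nearby point is an approximate subgradient, as in [18]. Precisely, convexity and smoothness give, for $y,u\in\mathcal K$,
$$\langle\nabla f(y),u-x\rangle\le f(u)-f(x)+\tfrac12\|y-x\|^2 .$$
If the box centered at $y$ lies in $\mathcal K\cap(x+s\mathbb B)$, averaging over it gives
$$\langle\nabla\tilde f(y),u-x\rangle\le f(u)-f(x)+s^2/2.\tag{8}$$
We check below that every box used lies in this set. Each rule also has $\|\mathbb EX-x\|\le Cs^2$, so smoothness gives $\mathbb Ef(X)\le f(x)+Cs^2$. With (2) and (8), this yields $\beta=Cs^2$ whenever the plain rule is used. That rule clearly has $p[\hat f]=0$.

*Rule (a).* All surrogates are affine, so $p$ is log-concave. Project the ellipsoid of Lemma 1 onto the blocks. Since $\mathcal K$ is a product, this shows that $x\pm\sigma_le_l\in\mathcal K$, and in particular $\sigma_l\le1$. So the box lies in $\mathcal K\cap(x+s\mathbb B)$. At most one coordinate of $\hat G$ is nonzero, and hence $p[\hat f^2]\le(2^dd/s)^2$ always.

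*Rule (c).* The box is feasible by (4), and $|\hat f|\le Cs^{-2}$.

*Rule (b), feasibility.* For small $s$, compactness shows that the facets with $\delta_a(x)\le s$ have a common point, so $F$ is nonempty. Hoffman's bound gives $\operatorname{dist}(x,F)\le Cs$, and hence $\delta_F(x)\le Cs$.

Every point of every box differs from $x$ by an element of $\mathcal C_F$ of norm at most $C\rho s$, plus a vector of norm at most $C\rho s^2$. For small $\rho$, the point lies in $x+s\mathbb B$, so it respects all facets with $\delta_a(x)>s$. For the other facets, the first displacement does not decrease $\delta_a$. The second is smaller than $s^2\delta_a(o)\le\delta_a(x)$. Thus all boxes are feasible.

By (6), we have
$$\|w_\perp\|\le C_0\big(\delta_F(u)+\delta_F(x)\big),\qquad\text{so}\qquad p[\|w_\perp\|^2]\le2p[\|w_\perp\|]\le Cs.\tag{9}$$
Likewise, $p[\langle v,w\rangle^2]\le2p[|\langle v,w\rangle|]=4\tau$.

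*Rule (b) with $\tau\le2s$.* Here $|\hat f(u)|\le Cs^{-1}+Cs^{-2}(|\langle v,w\rangle|+\|w_\perp\|)$. Therefore $|\hat f|\le Cs^{-2}$ and $p[\hat f^2]\le Cs^{-3}$.

*Rule (b) with $\tau>2s$.* The functions $\alpha$, $w_0$, $w_\perp$ and $\delta_F(u)-\delta_F(x)$ have mean zero under $p$. Since $p[\alpha\mathbf 1\{\alpha>0\}]=1$, the vector $w_0-\alpha\bar w$ integrates to zero on $\{\alpha>0\}$. It therefore also integrates to zero on the complement. Hence (3) satisfies $p[\hat f]=0$ for every outcome of the coins.

Let $y_\pm$ be the value of $Y$ on $\Omega_\pm$, so that $y_+-y_-=\rho s(\tau v+\bar w)$. By convexity,
$$\langle\nabla\tilde f(y_-),\tau v+\bar w\rangle\le\frac{\tilde f(y_+)-\tilde f(y_-)}{\rho s}\le\langle\nabla\tilde f(y_+),\tau v+\bar w\rangle .$$
With the sign convention of (3), the first two terms of (3) therefore have total expectation at most
$$\big\langle\nabla\tilde f(y_\pm),\ \alpha(\tau v+\bar w)+w_0-\alpha\bar w\big\rangle=\langle\nabla\tilde f(y_\pm),w-w_\perp\rangle .$$
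The third term has expectation $\langle\nabla\tilde f(x),w_\perp\rangle\le\langle\nabla\tilde f(y_\pm),w_\perp\rangle+s\|w_\perp\|$. Adding the last term and using (9) and (8), we obtain
$$\mathbb E\hat f(u)\le\langle\nabla\tilde f(y_\pm),w\rangle+2C_0s\,\delta_F(x)\le f(u)-f(x)+Cs^2 .$$

Finally, $cs/\tau\le\mathbb P(\Omega_\pm)\le s/\tau$ and $\mathbb P(\Omega_0)\ge c$. Since $w_0-\alpha\bar w\in L_F^0$, where the half-widths equal $\rho s$,
$$|\hat f(u)|\le\frac{C\tau}{s^2}(1+|\alpha|)\mathbf 1_{\Omega_+\cup\Omega_-}+\frac{C\|w_\perp\|}{s^2}+C\le Cs^{-2}.$$
Using $p[\alpha^2]\le4/\tau$, $\tau\le1$ and (9), we conclude that
$$\mathbb E\,p[\hat f^2]\le C\,\frac{\tau^2}{s^4}\cdot\frac1\tau\cdot\frac s\tau+Cs^{-3}\le Cs^{-3}.\qquad∎$$

**Lemma 9.** *For all sufficiently small $h$, there are an admissible $b\in\mathcal F_{\rm sm}$ and points $u_\pm\in\mathcal K$ with $b(u_\pm)=0$ such that the following holds. For each independent law $Q$ on $\mathcal K$ with $\mathbb E_Qb\le h$, there are admissible $f_\pm\in\mathcal F_{\rm sm}$, depending continuously on the mean of $Q$, with*
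$$|f_\pm-b|\le Ch\ \text{ on }\mathcal K,\qquad r_++r_-\ge ch,\qquad\mathbb E_Q(f_+-f_-)^2\le Ch^{2+\kappa/2}.$$

*Proof.* Let $X\sim Q$, $\mu=\mathbb EX$ and $Z=X-\mu$. Below, $\varrho\in(0,1]$ is a constant small enough that $u_\pm\in\mathcal K$, and $\lambda>0$ is a constant small enough that all costs are admissible. The bound $|f_\pm-b|\le Ch$ will be evident from the formulas.

*Case $\kappa=2$.* Take unit vectors $e\in E_1$ and $e'\in E_2$, and set
$$b(x)=\lambda\langle e-e',x-o\rangle^2,\qquad u_\pm=o\pm\varrho(e+e'),\qquad f_\sigma(x)=b(x)-\sigma\lambda h\langle e,x-\mu\rangle .$$
Then $r_++r_-\ge2\lambda\varrho h$. By independence, $\operatorname{Var}\langle e,X\rangle\le\operatorname{Var}\langle e-e',X\rangle\le h/\lambda$. So $\mathbb E_Q(f_+-f_-)^2\le Ch^3$.

*Case $\kappa=3$.* Let $F$ be an edge from Lemma 5(i), with midpoint $\bar x$ and unit direction $v$. Put $u_\pm=\bar x\pm\varrho v$, $M=3/\varrho$, $b=\lambda\delta_F$ and
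$$f_\sigma(x)=b(x)+\lambda\Big[\sqrt h\big(M-\sigma\langle v,x-\mu\rangle\big)-b(x)\Big]_+^2 ,$$
where $[r]_+=\max\{r,0\}$. For small $h$, convexity of $[\,\cdot\,]_+^2$ gives, on $\mathcal K$,
$$f_++f_-\ge2b+2\lambda[\sqrt hM-b]_+^2\ge2b+2\lambda(hM^2-2\sqrt hMb)\ge2\lambda hM^2 .$$
With $m=\langle v,\mu-\bar x\rangle\in[-2,2]$, we also have $f_+(u_+)+f_-(u_-)\le2\lambda h((M-\varrho)^2+m^2)$. Hence $r_++r_-\ge2\lambda h(6-\varrho^2-m^2)\ge2\lambda h$.

The difference $|f_+(X)-f_-(X)|$ is at most $Ch\|Z\|$, and it vanishes outside the event $\Omega=\{b(X)\le(M+2)\sqrt h\}$. On $\Omega$, (6) gives $\operatorname{dist}(Z,\mathbb Rv)\le C\sqrt h$. For each $i$, choose $j\ne i$ with $v^j\ne0$. On $\Omega$ we then have $\|Z^i\|\le C(\|Z^j\|+\sqrt h)$. All the spaces $L_F^k$ are zero, so Lemma 4 gives $\mathbb E\|Z^k\|\le Ch$ for every $k$. By independence,
$$\mathbb E\big[\|Z^i\|^2\mathbf 1_\Omega\big]\le C\,\mathbb E\|Z^i\|\,\big(\mathbb E\|Z^j\|+\sqrt h\big)\le Ch^{3/2}.$$
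Thus $\mathbb E_Q(f_+-f_-)^2\le Ch^{7/2}$.

*Case $\kappa=4$.* There are a face $F$ and a unit vector $v\in L_F$ outside $S_F-S_F$. For each pair $(i,j)$, including $i=j$, separate $v$ from the polyhedral cone $S_F^i-S_F^j$. This gives a linear functional $\phi_{ij}$ with $\phi_{ij}(v)=1$, $\phi_{ij}\le0$ on $S_F^i$, and $\phi_{ij}\ge0$ on $S_F^j$. Define
$$\chi=\max_j\min_i\phi_{ij},\qquad N=\sum_{i,j,i',j'}|\phi_{ij}-\phi_{i'j'}| .$$
These Lipschitz functions have three properties.

- We have $\chi=0$ on $S_F$. Indeed, on $S_F^k$ we have $\min_i\phi_{ij}\le\phi_{kj}\le0$ for all $j$, while $\min_i\phi_{ik}\ge0$.
- We have $\chi(y+rv)=\chi(y)+r$ and $N(y+rv)=N(y)$ for all real $r$.
- Both $N+\chi$ and $N-\chi$ are convex. Along a line, where $\chi$ switches between two of the functionals, the corresponding term of $N$ increases its slope by twice the absolute change in the slope of $\chi$.

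Let $\Phi_\sigma(y)=\mathbb E(N-\sigma\chi)(y+h\xi)$, with $\xi$ a standard Gaussian vector. Then $\Phi_\sigma$ is convex and $C$-Lipschitz, its gradient is $(C/h)$-Lipschitz, and it is within $Ch$ of $N-\sigma\chi$. Take $\bar x$ in the relative interior of $F$, and set $u_\pm=\bar x\pm\varrho v$ and
$$b(x)=\lambda\big(\delta_F(x)+\operatorname{dist}(x-\bar x,\mathbb Rv)^2\big),\qquad f_\sigma(x)=b(x)+\lambda h\,\Phi_\sigma(x-\mu).$$
We have $f_++f_-\ge0$ on $\mathcal K$. Since $b(\mu)\le h$, we also have $N(\bar x-\mu)\le C\sqrt h$. Therefore
$$\Phi_+(u_+-\mu)+\Phi_-(u_--\mu)\le-2\varrho+C\sqrt h,$$
and $r_++r_-\ge\lambda\varrho h$ for small $h$.

Let $D_i=\operatorname{dist}(Z^i,L_F^i)$, and let $i^*$ maximize $D_i$. Approximate $Z^{i^*}$ in $\mathcal C_F^{i^*}$ and every other block $Z^j$ in $L_F^j$. Lemma 4 then gives
$$|\chi(Z)|\le C\operatorname{dist}(Z,S_F)\le Ch+C\sum_{j\ne i^*}D_j .$$
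Since $D_j^2\le D_jD_{i^*}$, it follows that $\chi(Z)^2\le Ch^2+C\sum_{i<j}D_iD_j$. The $D_i$ are independent, with means at most $Ch$, so $\mathbb E\chi(Z)^2\le Ch^2$. Finally, $|f_+(X)-f_-(X)|\le Ch(|\chi(Z)|+h)$, which gives $\mathbb E_Q(f_+-f_-)^2\le Ch^4$. ∎

### 7.4 Bounds on $\Psi$ and Proofs of the Main Results

**Lemma 10.** *Let $\mathcal K$ be a polytope and $\epsilon\le1/2$. Up to constant factors, $\Psi(\epsilon)$ equals $1$ for products, $\epsilon^{-1}$ for the other unlocked polytopes, and $\epsilon^{-2}$ for locked polytopes.*

*Proof.* *Upper bounds.* In a product, $x\pm w\in\mathcal K$ implies that each $(w^i,1)$ is a chord, so $\Psi\le n^2$. In general, (4) gives $U\ge c\epsilon^2\|\phi\|^2$, so $\Psi\le C\epsilon^{-2}$.

Now let $\mathcal K$ be unlocked. Put
$$R(x)=\max\{|\langle\phi,v\rangle|:\ v\in E_1\cup\dots\cup E_n,\ x+v\in\mathcal K\}.$$
By (4), $U(x,\phi)\ge\epsilon R(x)^2/(d+1)$. It therefore suffices to show that $|\langle\phi,w\rangle|\le CR(x)$ whenever $x\pm w\in\mathcal K$.

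For vertices $y,y'$, let $F$ be the face containing their midpoint in its relative interior. Then $y-y'\in L_F\subseteq\operatorname{span}S_F$. So $y-y'$ is a fixed linear combination of single-agent moves that are feasible at the midpoint, and $|\langle\phi,y-y'\rangle|\le CR(\frac{y+y'}2)$.

Write $x+w$ and $x-w$ as convex combinations of vertices, and let $\pi_{yy'}$ be the products of their weights. Then $x=\sum\pi_{yy'}\frac{y+y'}2$ and $w=\sum\pi_{yy'}\frac{y-y'}2$. Convexity of $\mathcal K$ gives $\pi_{yy'}R(\frac{y+y'}2)\le R(x)$. Summing over the finitely many pairs proves the claim.

*Lower bounds.* For products, use (5). Otherwise, take a face $F$, a relative interior point $\bar x$ of $F$, and a vector $\phi$ not orthogonal to $L_F$. At $x=(1-\epsilon)\bar x+\epsilon o$ we have $W(x,\phi)\ge c$ and $\delta_F(x)\le C\epsilon$. Each chord $(v,\lambda)$ defines an independent law with mean $x$, supported on $\{x+v,x-\lambda v\}$. Under it, $\mathbb E\langle\phi,Z\rangle^2=\lambda\langle\phi,v\rangle^2$.

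If $F$ is the edge from Lemma 5(i), Lemma 4 gives $\mathbb E\|Z\|\le C\epsilon$, so $U\le C\epsilon$. If $\mathcal K$ is locked, choose $F$ and $\phi$ with $\phi\perp S_F$. Then Lemma 4 gives $|\langle\phi,Z\rangle|\le C\epsilon$, so $U\le C\epsilon^2$. ∎

*Proof of Theorem 1.* In this proof all constants are absolute.

*Upper bound.* If $\epsilon_T\ge1/2$, the trivial bound $2T$ suffices. Otherwise take $\epsilon=2\epsilon_T$, so that $\Psi(\epsilon)\le\epsilon^2T$, and use rule (1).

By Cramer's rule and maximality of the determinant, $U(x,v_l^*)\le\lambda_l$. Maximality and (4) also give $\lambda_l\ge\epsilon/(d+1)$. The surrogates are affine, so Lemma 1 yields
$$p[\langle v_l^*,u-x\rangle^2]\le W(x,v_l^*)\le\epsilon^2T\lambda_l .$$
For affine $f$ we have $\mathbb Ef(X)=f(x)$ and $\mathbb E[f(X)\zeta_l]=\lambda_l\langle\nabla f,v_l\rangle/d$. Hence $\mathbb E\hat f(u)=f(u)-f(x)$, and we may take $\beta=0$. Clearly $p[\hat f]=0$. Independence of the $\zeta_l$ and the Cauchy–Schwarz inequality give, respectively,
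$$\mathbb E\,p[\hat f^2]\le d^3\epsilon^2T,\qquad p[\hat f^2]\le d^3\sum_l\frac{\epsilon^2T}{\lambda_l}\le2d^5\epsilon T .$$
Since $\epsilon T\ge1/d$ by (5), Lemma 6 applies with $\eta=1/(3d^3\epsilon T)$. As $n\le d$, it bounds the regret by $Cd^5\epsilon T\log T$.

*Lower bound.* Let $\epsilon=\epsilon_T/2$ and $D=d+1$. There are $x\in\mathcal K_\epsilon$ and $\phi$ with $W(x,\phi)=1$ and $U(x,\phi)<1/(\epsilon^2T)$. Choose $u_\pm=x\pm w\in\mathcal K$ with $\langle\phi,w\rangle=1$, and take $b_0$ from Lemma 3.

For $y\in\mathcal K$, (4) gives $b_0(x-\frac\epsilon D(y-x))\ge0$, so $b_0(y)\le2D/\epsilon$. Lemma 3 and $W(x,\phi)=1$ give
$$|\langle\phi,y-x\rangle|\le D\max\{1,b_0(y)\}\le2D^2/\epsilon.\tag{10}$$

We apply Lemma 7 with $\gamma=c\,\epsilon d^{-5/2}$, $h=3\gamma$, $A=7D$ and $b=\gamma b_0$. Since $b\ge0$ and $b(u_+)+b(u_-)=2\gamma$, we have $b(u_\pm)\le h-\gamma$. For an independent law $Q$ with mean $\mu$ and $b_0(\mu)\le3$, set
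$$f_\sigma(y)=b(y)-2\sigma\gamma\langle\phi,y-\mu\rangle .$$
By (10), $|f_\sigma|\le10\gamma D^2/\epsilon\le1/2$ for small $c$. Moreover,
$$r_++r_-=2b(\mu)+2\gamma\ge2\gamma,\qquad|r_+-r_-|\le2\gamma+4\gamma|\langle\phi,x-\mu\rangle|\le14D\gamma .$$

By Lemma 3, the point $y'=x+(x-\mu)/(3D)$ lies in $\mathcal K$. If $X\sim Q$, then $(X+3Dy')/(3D+1)$ has an independent law on $\mathcal K$ with mean $x$. Lemma 2 therefore gives, for small $c$,
$$\mathbb E_Q(f_+-f_-)^2=16\gamma^2\operatorname{Var}\langle\phi,X\rangle\le\frac{48\,d(3D+1)^2\gamma^2}{\epsilon^2T}\le\frac1{40A^2T}.$$
Thus $\mathfrak R_{\rm aff}(T)\ge\gamma T/2$. ∎

*Proof of Theorem 2.* By Lemma 10, $\epsilon_T$ has order $T^{-1/2}$, $T^{-1/3}$ or $T^{-1/4}$ in the three cases of that lemma. Theorem 1 then gives the column for affine costs.

For smooth costs, Lemmas 6 and 8 bound the regret by $C(s^2T+s^{-\kappa-2}\log T)$. Take $s=T^{-1/(\kappa+4)}$. For the lower bound, take $h=c'T^{-2/(\kappa+4)}$ in Lemma 9, with $c'$ small. The hypotheses of Lemma 7 then hold with $\gamma=ch$ and $A=C$. Both bounds have exponent $(\kappa+2)/(\kappa+4)$, which equals $2/3$, $5/7$ and $3/4$ for $\kappa=2,3,4$. ∎

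*Proof of Corollary 1.* If $k=1$, the polytope is a product. In general, let $F$ be a face and $v\in L_F$. Each block $v^i$ preserves the local constraints that are tight on $F$, and one of $\pm v^i$ does not increase the coupled constraint. So $\mathcal K$ is unlocked.

Let $k=2$, with $a^1,a^2\ne0$. If the coupled constraint is not tight on $F$, then $v\in L_F^0$. If it is tight, then $\langle a^1,v^1\rangle=-\langle a^2,v^2\rangle$. Hence either $v^1,-v^2\in\mathcal C_F$ or $-v^1,v^2\in\mathcal C_F$, and the other blocks lie in $L_F^0$. So $\mathcal K$ is bilateral.

Finally, on the facet defined by the coupled constraint we have $\dim L_F-\dim L_F^0=k-1$. Thus $\mathcal K$ is not a product if $k\ge2$. By Lemma 5(ii), it is not bilateral if $k\ge3$. ∎
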